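# A Critical Number of Predictors for Simultaneous Segmentation and Variable Selection in Quantile Regression With Gaussian Design

Claude

*Autonomous unpublished manuscript*

Aue, Cheung, Lee, and Zhong (2014) proposed a minimum description length criterion that segments a quantile regression and selects predictors in every segment. This article determines how fast the number $p$ of predictors may grow. The setting has independent standard normal predictors, a fixed sparse true model, and iid innovations with a finite mean and a continuous positive density near the target quantile. There is a critical exponent $A^*\in(1,\infty]$. If $p=(\log n)^{A+o(1)}$ with $A<A^*$, the minimizer of the criterion is consistent. If $A>A^*$, it has $n/(\log n)^{1+o(1)}$ segments, and its coefficients are wrong by a fixed amount at almost all time points, although segmentation alone and variable selection alone remain consistent. For log-concave innovations $A^*$ is explicit and, under a bound on the noise level, the number of breaks and all active sets are recovered below it. If the check loss is normalized by its mean, $A^*$ is finite for every log-concave law except the asymmetric Laplace, and it equals $(\pi+1)/(\pi-2)$ for normal innovations at the median. The main tool is an exact formula for the limit of the minimized description length.

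KEY WORDS: Break points; Check loss; Minimum description length; Overfitting; Phase transition.

## 1. INTRODUCTION

When a regression changes over time, the set of relevant predictors may change with it. Aue et al. (2014) therefore treated break point detection and variable selection in quantile regression (QR) as a single problem. Building on Davis, Lee, and Rodriguez-Yam (2006), they derived a criterion from the minimum description length (MDL) principle and optimized it over segmentations whose pieces contain at least ten observations. Their theory assumes a fixed number $p$ of predictors, a known number of breaks, and segments of length proportional to $n$. Their simulations show that variable selection alone can work well even when $p>n$. This raises the question of how many predictors the combined procedure tolerates.

Related theory does not settle this question. Ciuperca (2016) obtained oracle properties for the adaptive LASSO in multiphase QR, with $p$ fixed and phases longer than $\sqrt n$. Lee et al. (2018) allowed many predictors, but used an $\ell_1$ penalty and a single change point. For QR without breaks, Lee, Noh, and Park (2014) obtained selection consistency in high dimensions by multiplying the Bayesian information criterion penalty by a diverging factor, and Fan and Zhou (2016) studied the spurious fit produced by irrelevant predictors.

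It is also known that penalized criteria can fail abruptly. Birgé and Massart (2007) identified minimal penalties in Gaussian least squares. Grünwald and Langford (2007) showed that MDL can be inconsistent when its likelihood is misspecified, and Zhu and Srebro (2025) computed its worst-case limiting error in classification. These two MDL results use specially constructed hypothesis classes and distributions.

This article locates the point of failure of the joint criterion in an ordinary sparse linear model with independent normal predictors and iid innovations. One exponent $A^*$, determined by the innovation law and the weight of the penalty, governs two problems. Variable selection alone breaks down at $p=n^{A^*}$, whereas the joint procedure breaks down at

$$p=(\log n)^{A^*}.$$

Searching for breaks thus reduces the effective sample size from $n$ to $\log n$. Informally, choosing $s\approx N/\log p$ predictors for a segment of length $N$ provides about $s\log(p/N)$ units of entropy with which to fit noise, while the code charges $s(\log p+\frac12\log N)$. The ratio is most favorable on the shortest segments that can pay for their own break point, and these have length about $\log n$.

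Several ingredients come from elsewhere. The function in the limit formula is of the type used for mismatched random codebooks (Dembo and Kontoyiannis 2002). The overfitting model is built in stages, like the sparse regression encoder that Venkataramanan, Sarkar, and Tatikonda (2014) designed for squared error. Here the stages follow a discretized Föllmer drift (Boué and Dupuis 1998; Lehec 2013); Montanari and Zhou (2024) used stochastic control in a related way for projections of Gaussian data. The recovery proof uses an exponential union bound in the manner of Barron and Cover (1991), together with a form of the central condition of van Erven et al. (2015).

Section 2 sets up the model, and Section 3 defines the critical exponent. Section 4 states the large-sample results, which Section 5 evaluates for normal innovations. Section 6 concludes, and the Appendix contains the proofs.

## 2. THE MODEL AND THE MDL CRITERION

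Fix $\tau\in(0,1)$ and let $\rho(u)=u(\tau-1\{u<0\})$. Logarithms are natural. The data follow

$$y_t=X_t'\theta^0(t)+\varepsilon_t,\qquad \theta^0(t)=\theta_j^0\quad\text{for }k_{j-1}^0<t\le k_j^0,$$

where $0=k_0^0<k_1^0<\dots<k_{m^0+1}^0=n$.

*Assumption 1.*

(a) $X_t=(1,x_{t,1},\dots,x_{t,p})'$, where $p=p_n\ge1$ and the $x_{t,i}$ are iid standard normal.

(b) The $\varepsilon_t$ are iid copies of a fixed variable $\varepsilon$ and are independent of the predictors. Moreover $E|\varepsilon|<\infty$, $P(\varepsilon<0)=\tau$, and $\varepsilon$ has a continuous positive density $f$ near zero.

(c) The number $m^0\ge0$ is fixed, and the fractions $k_j^0/n$, $1\le j\le m^0$, converge to distinct points of $(0,1)$. The $\theta_j^0$ are fixed nonzero vectors, padded with zeros as $p$ grows, and $\theta_j^0\ne\theta_{j+1}^0$.

Write $S_j^0$ for the support of $\theta_j^0$ and $s_j^0=|S_j^0|$.

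A candidate model consists of a partition of $\{1,\dots,n\}$ into intervals $I_1,\dots,I_{m+1}$ of length at least $h_n$, nonempty sets $S_\ell\subset\{0,\dots,p\}$, and vectors $\theta_\ell$ supported on $S_\ell$. Put

$$\mathrm{pen}(s,N)=s\{\log(p+1)+\tfrac12\log N\}.$$

The description length of the candidate is

$$\mathrm{MDL}=\sum_{\ell=1}^{m+1}\sum_{t\in I_\ell}\rho(y_t-X_t'\theta_\ell)+\lambda_n\Big[\log(m\vee1)+\sum_{\ell=1}^{m+1}\{\omega_n+\mathrm{pen}(|S_\ell|,|I_\ell|)\}\Big].\tag{1}$$

Criterion (11) of Aue et al. (2014), with the minimum length used in their algorithm, is the case

$$\lambda_n=1/\log2,\qquad\omega_n=\log n,\qquad h_n=10.\tag{2}$$

The general form (1) also covers three natural modifications: estimating the noise scale, charging more for a break, and forbidding short segments.

*Assumption 2.* The weight $\lambda_n>0$ may depend on the data and converges in probability to $\lambda\in(0,\infty)$. The sequences $\omega_n$ and $h_n$ are deterministic, $\log n\le\omega_n=o(n)$, and $h_n$ does not exceed the length of any true segment. Finally, $\log p=o(n)$ and

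$$\frac{\log p}{\log\nu_n}\to A\in[0,\infty],\qquad\text{where }\nu_n=\max(h_n,\omega_n).$$

Hats refer to any global minimizer of (1), and $\hat\theta(t)$ is the coefficient vector it uses at time $t$. The fit is called *consistent* if, for every $\delta>0$,

$$\#\{t:\|\hat\theta(t)-\theta^0(t)\|>\delta\}=o_P(n).$$

Here $\|\cdot\|$ is the Euclidean norm, so $\|\hat\theta(t)-\theta^0(t)\|^2$ is the mean squared error of the fitted quantile at a new predictor value.

## 3. THE CRITICAL EXPONENT

Let $D(z,u)=\rho(z)-\rho(z-u)$, and let $Z$ be standard normal. For $\gamma>0$, $\mu\in\mathbb R$, and $r\ge0$, define

$$W_\gamma(z;\mu,r)=\frac1\gamma\log E\,e^{\gamma D(z,\mu+rZ)},\qquad w_\gamma(\mu,r)=E\,W_\gamma(\varepsilon;\mu,r).$$

Set $\Pi(\gamma)=\sup_{\mu,r}w_\gamma(\mu,r)$, and let $\mathcal A_\gamma$ be the set of maximizers. By convention, $\Pi(0)=0$ and $\mathcal A_0=\{(0,0)\}$. The quantity $\Pi(\gamma)$ will turn out to be the net gain per observation from fitting noise when one unit of entropy costs $1/\gamma$. Let

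$$\gamma_c=\sup\{\gamma:\Pi(\gamma)=0\},\qquad v=\frac{\tau(1-\tau)}{f(0)}.$$

*Proposition 1.* Let Assumption 1(b) hold.

(a) One has $0<\gamma_c\le1/v$. The function $\Pi$ is finite and continuous, vanishes on $[0,\gamma_c]$, and increases strictly thereafter. The set $\mathcal A_\gamma$ is nonempty and compact. It equals $\{(0,0)\}$ if $\gamma<\gamma_c$ and lies in $\{r>0\}$ if $\gamma>\gamma_c$.

(b) If $\varepsilon$ has a log-concave density, then $\gamma_c=1/v$. In this case $E\rho(\varepsilon)\le v$, with equality if and only if $\varepsilon/v$ has the asymmetric Laplace density $\tau(1-\tau)e^{-\rho(z)}$.

*Definition 1.* The noise level is $\kappa=1/(\lambda\gamma_c)$, and the critical exponent is

$$A^*=\frac{2\kappa+1}{2\kappa-2}\quad\text{if }\kappa>1,\qquad A^*=\infty\quad\text{if }\kappa\le1.$$

In particular, $A^*>1$ always, and $\kappa=v/\lambda$ for log-concave innovations.

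## 4. LARGE-SAMPLE RESULTS

### 4.1 The Limit of the Description Length

Define $\chi(A)=(A-1)_+/(A+\frac12)$, with $\chi(\infty)=1$, and let $\gamma_A=\chi(A)/\lambda$. For $b=(b_0,\dots,b_p)'$, write $\mu(b)=b_0$ and $r(b)=\|(b_1,\dots,b_p)\|$. Let $b_t=\hat\theta(t)-\theta^0(t)$.

*Theorem 1.* Under Assumptions 1 and 2,

$$\frac1n\min\mathrm{MDL}\xrightarrow{P}E\rho(\varepsilon)-\Pi(\gamma_A).$$

Moreover, for every $\delta>0$, the point $(\mu(b_t),r(b_t))$ is within $\delta$ of $\mathcal A_{\gamma_A}$ for all but $o_P(n)$ indices $t$.

### 4.2 Consistency and Breakdown of Simultaneous Selection

*Theorem 2.* Let Assumptions 1 and 2 hold.

(a) If $A<A^*$, the fit is consistent.

(b) If $A>A^*$, there is $c>0$ such that $\|\hat\theta(t)-\theta^0(t)\|\ge c$ for all but $o_P(n)$ indices $t$. For every $B\in(0,A)$, the fitted segments longer than $p^{1/B}$ cover $o_P(n)$ indices. If in addition $A<\infty$, then

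$$\hat m+1=n\,\nu_n^{-1+o_P(1)}.$$

Under (2), $\nu_n=\log n$ for large $n$, so the transition is at $p=(\log n)^{A^*}$. If $\kappa>1$ and $p$ grows like any positive power of $n$, part (b) gives $\hat m=n^{1-o_P(1)}$. Neither task causes this failure on its own.

*Corollary 1.* Let Assumptions 1 and 2 hold, with $p$ bounded by a power of $\log n$. Whatever the value of $\kappa$, the fit is consistent if (1) is minimized under either of the following restrictions:

(a) every segment uses all predictors;

(b) the segmentation is the true one.

Theorem 2 has three further consequences.

First, taking $m^0=0$ and $h_n=n$ gives variable selection without segmentation. Its critical dimension is $n^{A^*}$.

Second, the theorem shows what is needed to repair the criterion when $A^*<\infty$. Up to an $o(1)$ term in the exponent, either the minimum segment length or the price of a break must reach $p^{1/A^*}$. Multiplying the price of a break by a constant has no effect. A price of $\sqrt n$, of the kind used by Bai (1998), moves the transition to $n^{A^*/2}$.

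Third, $\kappa\ge v/\lambda$, so $A^*\downarrow1$ as the innovations are scaled up. Under (2), consistency for all laws in Assumption 1(b) therefore holds exactly when $A\le1$.

### 4.3 Exact Recovery Below the Critical Dimension

For log-concave innovations of moderate size, Theorem 2(a) can be strengthened throughout the range $A<A^*$.

*Theorem 3.* Let Assumptions 1 and 2 hold with $h_n=h$ fixed and $\omega_n=\log n$. Suppose that $\varepsilon$ has a log-concave density and that $\kappa<1+\frac12\min_js_j^0$. If $A<A^*$, then with probability tending to one,

$$\hat m=m^0,\qquad\hat S_j=S_j^0,\qquad|\hat k_j-k_j^0|\le(p+1)(\log n)^2\quad\text{for all }j.$$

Under these conditions and with $\kappa>1$, the procedure passes directly from recovering the model to being wrong at almost every time point. The upper bound on $\kappa$ is used to exclude isolated spurious breaks and is not claimed to be sharp.

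## 5. NORMAL INNOVATIONS AND THE ROLE OF SCALE

Criterion (2) depends on the units of the response, so one might attribute its failure to a poor choice of scale. The asymmetric Laplace likelihood suggests dividing the check loss by a consistent estimate of $E\rho(\varepsilon)$, which amounts to $\lambda=E\rho(\varepsilon)$. By Proposition 1(b), however, this choice gives $\kappa>1$ for every log-concave law other than the asymmetric Laplace. The transition persists.

Let $\varepsilon=\sigma(Z-z_\tau)$, where $z_\tau$ is the standard normal $\tau$th quantile, and let $\phi$ be the standard normal density. Then $v=\sigma\tau(1-\tau)/\phi(z_\tau)$ and $E\rho(\varepsilon)=\sigma\phi(z_\tau)$. Table 1 lists the resulting exponents.

Table 1. Critical exponents for normal innovations, computed from Definition 1

| $\lambda$ | $\tau$ | $\sigma$ | $\kappa$ | $A^*$ |
|---|---|---|---|---|
| $1/\log2$ | 0.5 | 1 | 0.43 | $\infty$ |
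| $1/\log2$ | 0.5 | 3 | 1.30 | 5.95 |
| $1/\log2$ | 0.5 | 10 | 4.34 | 1.45 |
| $E\rho(\varepsilon)$ | 0.5 | any | $\pi/2$ | $(\pi+1)/(\pi-2)\approx3.63$ |
| $E\rho(\varepsilon)$ | 0.25 or 0.75 | any | 1.86 | 2.75 |

If every true segment has at least two nonzero coefficients, the bound on $\kappa$ in Theorem 3 holds in all rows but the third.

## 6. CONCLUSIONS

In the model studied here, the joint MDL criterion tolerates only $(\log n)^{A^*}$ predictors, against $n^{A^*}$ for variable selection alone. This does not contradict the theorems of Aue et al. (2014), but it limits their extension to growing $p$ and short segments.

The results are asymptotic and concern the global minimizer, not the output of a particular genetic algorithm. The boundary case $A=A^*$ is not resolved, and dependent or nonnormal predictors are not covered.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$. "With high probability" means with probability tending to one. Let $H(u)=\sqrt{1+u^2}-1$. This function is even, convex, and of the order $\min(u^2,|u|)$.

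With $\psi(z)=\tau-1\{z<0\}$ and $\operatorname{sgn}0=1$,

$$D(z,u)=\psi(z)u-(u\operatorname{sgn}z-|z|)_+.\tag{A.1}$$

The function $D$ is concave and 1-Lipschitz in $u$. Since $E\psi(\varepsilon)=0$ and $f$ is positive near zero,

$$E\,D(\varepsilon,u)\le-cH(u).\tag{A.2}$$

### A.1 Proofs of Section 3

*Lemma 1.* If $\varepsilon$ has a log-concave density and $0<\gamma<1/v$, there is $c\in(0,1]$ such that $Ee^{\gamma D(\varepsilon,u)}\le e^{-cH(u)}$ for all $u$.

*Proof.* The distribution and survival functions are log-concave. Bounding their logarithms by the tangents at zero gives, for $x\ge0$,

$$P(\varepsilon>x)\le(1-\tau)e^{-\tau x/v},\qquad P(\varepsilon<-x)\le\tau e^{-(1-\tau)x/v}.\tag{A.3}$$

For $u>0$, one has $D(z,u)=\min(z_+,u)-(1-\tau)u$. Put $\alpha_1=\gamma(1-\tau)$ and $\alpha_2=\tau(1/v-\gamma)$. Then

$$Ee^{\gamma D(\varepsilon,u)}=e^{-\alpha_1u}\Big[1+\gamma\int_0^ue^{\gamma x}P(\varepsilon>x)\,dx\Big]\le e^{-\alpha_1u}\Big[1+\alpha_1\int_0^ue^{(\alpha_1-\alpha_2)x}dx\Big].$$

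The right side is the probability that the sum of two independent exponential variables with rates $\alpha_1$ and $\alpha_2$ exceeds $u$. It is at most $1-c\min(u^2,1)$ and at most $2e^{-cu}$, which proves the claim for $u>0$. For $u<0$, replace $(\varepsilon,\tau)$ by $(-\varepsilon,1-\tau)$. $\square$

*Proof of Proposition 1.* (a) The function $w_\gamma(\mu,r)$ is jointly continuous, and $w_\gamma(0,0)=0$. By the power mean inequality it is nondecreasing in $\gamma$, and strictly increasing if $r>0$. Jensen's inequality gives

$$w_\gamma(\mu,r)\le E\rho(\varepsilon)+\gamma^{-1}\log Ee^{-\gamma\rho(\varepsilon-\mu-rZ)}\to-\infty\qquad(|\mu|+r\to\infty).$$

By monotonicity, the divergence of $w_\gamma$ is uniform for bounded $\gamma$. Hence $\mathcal A_\gamma$ is nonempty and compact, and $\Pi$ is continuous on $(0,\infty)$. By (A.2), $w_\gamma(\mu,0)<0$ for $\mu\ne0$. Together with strict monotonicity for $r>0$, this yields all assertions in (a) once the bounds on $\gamma_c$ are shown.

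For the lower bound, recall that a 1-Lipschitz function $F$ satisfies $\log Ee^{aF(Z)}\le aEF(Z)+a^2/2$ (Boucheron, Lugosi, and Massart 2013, Theorem 5.5). Combining this with (A.2) and $EH(\mu+rZ)\ge H(rE|Z|)$ gives

$$w_\gamma(\mu,r)\le-c_0\min(r^2,r)+\gamma r^2/2.$$

This is nonpositive if $\gamma\le c_0$ and $\gamma r\le c_0$. If $\gamma r>c_0$, then $P(\gamma|z-\mu-rZ|\ge c_0)\ge P(|Z|\ge1)$ for every $z$, and so $w_\gamma(\mu,r)\le E\rho(\varepsilon)-c/\gamma$. Thus $\Pi(\gamma)=0$ for small $\gamma$.

For the upper bound, shifting $Z$ by $a$ and applying Jensen's inequality gives

$$\log Ee^{\gamma D(z,rZ)}\ge\gamma E\,D(z,rZ+ra)-a^2/2.$$

Take $a=\gamma r\psi(z)$ and use (A.1). As $r\downarrow0$,

$$w_\gamma(0,r)\ge\tfrac12\gamma r^2\tau(1-\tau)-E(rZ+\gamma r^2-|\varepsilon|)_+=\tfrac12r^2\{\gamma\tau(1-\tau)-f(0)\}+o(r^2).$$

Hence $\Pi(\gamma)>0$ for $\gamma>1/v$.

(b) For $\gamma<1/v$, Jensen's inequality and Lemma 1 give $w_\gamma(\mu,r)\le\gamma^{-1}\log Ee^{\gamma D(\varepsilon,\mu+rZ)}\le0$. Therefore $\gamma_c=1/v$. Integrating (A.3) gives $E\rho(\varepsilon)\le(1-\tau)v+\tau v=v$. Equality holds exactly when both bounds in (A.3) are identities, which is the asymmetric Laplace case. $\square$

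### A.2 Proofs of Sections 4.1 and 4.2

Write $w_\gamma(b)=w_\gamma(\mu(b),r(b))$, and similarly for $W_\gamma$. Define

$$g_I(\theta)=\sum_{t\in I}D\big(\varepsilon_t,X_t'(\theta-\theta^0(t))\big),\qquad\Gamma_n=\sum_{t=1}^n\rho(\varepsilon_t)-\min\mathrm{MDL}.$$

Thus $\Gamma_n$ is the largest value of $\sum_\ell g_{I_\ell}(\theta_\ell)$ minus the penalty. Lemma 2 bounds the gain on one segment, and Lemmas 3 and 4 construct a model that attains the bound.

*Lemma 2.* Fix $K\ge1$ and $\gamma,\eta>0$. There are $c,N_1>0$ such that every interval $I$ of length $N\ge N_1$ has the following property with probability at least $1-e^{-cN}$. For all $S$ with $\mathrm{pen}(|S|,N)\le KN$ and all $\theta$ supported on $S$ with $\sum_{t\in I}|X_t'\theta|\le KN$,

$$g_I(\theta)\le\sum_{t\in I}w_\gamma(\theta-\theta^0(t))+\frac1\gamma\log\binom{p+1}{|S|}+\eta N.\tag{A.4}$$

*Proof.* The sets $S$ in question have size at most $2KN/\log N$, and there are at most $Ne^{KN}$ of them. A ball or sphere of fixed radius in $\mathbb R^S$ therefore has a net of any fixed mesh with $e^{o(N)}$ points.

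The first step is to bound $\|\theta\|$. The norm of an $N\times d$ standard Gaussian matrix exceeds $\sqrt N+\sqrt d+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). The intercept column has norm $\sqrt N$. A union bound thus gives, outside an event of probability $e^{-cN}$,

$$\sum_{t\in I}|X_t'\theta|\le C_1N\|\theta\|\quad\text{for all such }S\text{ and all }\theta\in\mathbb R^S.\tag{A.5}$$

If $\|\theta\|=1$, then $X_t'\theta\sim N(\mu,r^2)$ with $\mu^2+r^2=1$. Treating $r\ge\frac12$ and $r<\frac12$ separately shows that $P(|X_t'\theta|\le x)\le2x$ for $x\le\frac12$. If $\sum_{t\in I}|X_t'\theta|\le xN/2$, then at least half of the terms are at most $x$, an event of probability at most $2^N(2x)^{N/2}$. Fix $x$ so that this is at most $e^{-(K+1)N}$. A union bound over nets of the unit spheres with mesh $x/(4C_1)$, together with (A.5), gives $\sum_{t\in I}|X_t'\theta|\ge xN\|\theta\|/4$ for all such $S$ and all $\theta\in\mathbb R^S$. It therefore suffices to consider $\|\theta\|\le4K/x$.

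For fixed $\theta$, independence of the rows yields

$$E\big[e^{\gamma g_I(\theta)}\mid(\varepsilon_t)\big]=\exp\Big\{\gamma\sum_{t\in I}W_\gamma(\varepsilon_t;\theta-\theta^0(t))\Big\}.$$

By Markov's inequality, the bound

$$g_I(\theta)\le\sum_{t\in I}W_\gamma(\varepsilon_t;\theta-\theta^0(t))+\frac1\gamma\log\binom{p+1}{|S|}+\frac{\eta N}3$$

fails with probability at most $\binom{p+1}{|S|}^{-1}e^{-\gamma\eta N/3}$. Outside an event of probability $e^{-cN}$, it thus holds for all $S$ and all $\theta$ in a net of the ball in $\mathbb R^S$.

On compact sets of $(\mu,r)$, the function $W_\gamma(z;\mu,r)$ is bounded and Lipschitz, uniformly in $z$. Apply Hoeffding's inequality on a finite grid of values $(\mu,r)$, separately on each of the at most $m^0+1$ pieces into which the true breaks cut $I$. This allows $W_\gamma$ to be replaced by $w_\gamma$ at a cost of $\eta N/3$, again with exponentially small failure probability. Finally, both sides of (A.4) are $CN$-Lipschitz on the ball, by (A.5). A sufficiently fine mesh completes the proof. $\square$

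*Lemma 3.* Fix $\gamma,r,\eta>0$ and $\mu\in\mathbb R$. There are an integer $M$ and bounded functions $a_0,\dots,a_{M-1}$ with the following property. Let $\Delta=r^2/M$, let $Z_0,\dots,Z_{M-1}$ be iid standard normal and independent of $\varepsilon$, and put

$$\xi_0=\varepsilon-\mu,\qquad\xi_{i+1}=\xi_i+\Delta a_i(\xi_i)+\sqrt\Delta Z_i,\qquad R_i=\tfrac12\Delta\,Ea_i(\xi_i)^2.$$

Then every $R_i$ is positive, and

$$E\rho(\varepsilon)-E\rho(\xi_M)-\frac1\gamma\sum_iR_i\ge w_\gamma(\mu,r)-\eta.$$

*Proof.* Mollify $\rho$ to obtain $\tilde\rho$ with $\sup|\tilde\rho-\rho|\le\eta/3$ and bounded derivatives of every positive order. For $0\le u\le r^2$, set

$$V(u,z)=\gamma^{-1}\log Ee^{-\gamma\tilde\rho(z+\sqrt uZ)}.$$

The heat equation gives $V_u=\frac12V_{zz}+\frac\gamma2V_z^2$. Each derivative of $e^{-\gamma\tilde\rho}$ is bounded by a multiple of that function, so all partial derivatives of $V$ of positive order are bounded.

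Let $u_i=r^2-i\Delta$ and $a_i=\gamma V_z(u_i,\cdot)$. For $u_i>0$, the function $V(u_i,\cdot)$ is real analytic and nonconstant. Hence $a_i$ has at most countably many zeros, and $R_i>0$. Taylor's formula gives

$$EV(u_{i+1},\xi_{i+1})-EV(u_i,\xi_i)=\Delta E\big[-V_u+a_iV_z+\tfrac12V_{zz}\big]+O(\Delta^{3/2})=R_i/\gamma+O(\Delta^{3/2}).$$

Summing over $i$,

$$-E\tilde\rho(\xi_M)-\gamma^{-1}\sum_iR_i=EV(r^2,\varepsilon-\mu)+O(\Delta^{1/2}).$$

Since $E\rho(\varepsilon)+EV(r^2,\varepsilon-\mu)\ge w_\gamma(\mu,r)-\eta/3$, the claim follows for large $M$. $\square$

*Lemma 4.* Under Assumptions 1 and 2, $\Gamma_n\ge n\Pi(\gamma_A)-o_P(n)$.

*Proof.* The true model has penalty $o_P(n)$, which settles the case $\Pi(\gamma_A)=0$. Otherwise $A>1$ and $p\to\infty$. Fix $\eta>0$ and apply Lemma 3 with $\gamma=\gamma_A$ and $(\mu,r)\in\mathcal A_{\gamma_A}$.

Let $N_n$ be the smaller of $\lceil\nu_n(\log p)^2\rceil$ and the length of the shortest true segment. Then $N_n\ge\nu_n$ for large $n$, and

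$$\omega_n+\log p=o(N_n),\qquad\log N_n/\log p\to1/A.$$

Cut each true segment into intervals with lengths in $[N_n,2N_n]$. Consider one such interval $I$, of length $N$, in the $j$th true segment. All estimates below are uniform in $I$.

Choose $M$ disjoint groups of $p'=\lfloor p/M\rfloor$ Gaussian predictors, and regard each predictor as a column $\mathbf x_k\in\mathbb R^N$. Put $\Lambda=\log(p/N)$ and $s_i=\lceil NR_i/\Lambda\rceil$. Then $s_i\sim NR_i/\Lambda$ and $\log(p'/s_i)\sim\Lambda\to\infty$.

Start from $\boldsymbol\xi_0=(\varepsilon_t-\mu)_{t\in I}$. At stage $i$, let $\mathbf a_i=a_i(\boldsymbol\xi_i)$, evaluated coordinatewise. Let $\mathbf d_i=\mathbf a_i/\|\mathbf a_i\|$, or any fixed unit vector if $\mathbf a_i=0$. From the $i$th group select the set $T_i$ of the $s_i$ columns with the largest values of $\mathbf d_i'\mathbf x_k$, and write

$$s_i^{-1/2}\sum_{k\in T_i}\mathbf x_k=U_i\mathbf d_i+\mathbf Z_i^\perp,\qquad\mathbf Z_i^\perp\perp\mathbf d_i.$$

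The $i$th group is independent of the innovations and of the earlier stages, and the selection uses only components along $\mathbf d_i$. Given the past, $\mathbf Z_i^\perp$ is therefore standard normal on the orthogonal complement of $\mathbf d_i$. With an auxiliary independent standard normal $\zeta_i$, the vector $\mathbf Z_i=\mathbf Z_i^\perp+\zeta_i\mathbf d_i$ is standard normal in $\mathbb R^N$ and independent of the past. Define

$$\boldsymbol\xi_{i+1}=\boldsymbol\xi_i+\Delta\mathbf a_i+\sqrt\Delta\,\mathbf Z_i.$$

The coordinates of this process are iid copies of the chain in Lemma 3. In particular, $\Delta\|\mathbf a_i\|^2=2NR_i(1+o_P(1))$.

The average of the $s_i$ largest of $p'$ independent standard normals is $\sqrt{2\Lambda}(1+o_P(1))$. Indeed, by Jensen's and Markov's inequalities it exceeds $x>0$ with probability at most $(p'/s_i)e^{-x^2/2}$. In the other direction, for fixed $\delta\in(0,1)$, the number of variables above $(1-\delta)\sqrt{2\Lambda}$ is binomial with mean of larger order than $s_i$. Hence $U_i=\sqrt{2NR_i}(1+o_P(1))$, and

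$$\sqrt\Delta\,U_i-\Delta\|\mathbf a_i\|=o_P(\sqrt N).$$

Let $b$ have intercept $\mu$, entries $-\sqrt{\Delta/s_i}$ on each $T_i$, and zeros elsewhere. The residual vector of $\theta_j^0+b$ on $I$ is

$$\boldsymbol\xi_M+\sum_i\big(\sqrt\Delta\,U_i-\Delta\|\mathbf a_i\|-\sqrt\Delta\,\zeta_i\big)\mathbf d_i.$$

The sum has Euclidean norm $o_P(\sqrt N)$ and hence $\ell_1$ norm $o_P(N)$. With high probability, therefore,

$$g_I(\theta_j^0+b)\ge N\{E\rho(\varepsilon)-E\rho(\xi_M)-\eta\}.\tag{A.6}$$

The support has size $s=\sum_is_i+O(1)$, so

$$\lambda\{\omega_n+\mathrm{pen}(s,N)\}=\lambda N\,\frac{\log p+\frac12\log N}{\log p-\log N}\sum_iR_i+o(N)=\frac N{\gamma_A}\sum_iR_i+o(N).$$

Use this fit on the intervals where (A.6) holds, and the true parameter on the others. By Markov's inequality the others cover $o_P(n)$ indices. Lemma 3 now gives $\Gamma_n\ge n\{\Pi(\gamma_A)-2\eta\}-o_P(n)$, and $\eta$ is arbitrary. $\square$

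*Proof of Theorem 1.* Fix $\gamma>\gamma_A$ and $\eta>0$. Comparison with the true model gives $\min\mathrm{MDL}\le\sum_t\rho(\varepsilon_t)+o_P(n)$. Also $|X_t'\theta|\le|y_t|+C\rho(y_t-X_t'\theta)$. Hence, with high probability,

$$\sum_\ell\Big\{\sum_{t\in\hat I_\ell}|X_t'\hat\theta_\ell|+\omega_n+\mathrm{pen}(|\hat S_\ell|,|\hat I_\ell|)\Big\}\le C_0n.\tag{A.7}$$

Call a fitted segment of length $N$ *good* if its term in (A.7) is at most $KN$ and it has the property in Lemma 2. Segments that violate the first requirement cover at most $C_0n/K$ indices. The remaining segments have $N\ge\nu_n/K$. The expected total length of all intervals this long that lack the property in Lemma 2 is at most

$$n\sum_{N\ge\nu_n/K}Ne^{-cN}=o(n).$$

The gain on any segment is at most the sum of $\rho(\varepsilon_t)$ over it. On a set of $k$ indices that sum is at most $ak+\sum_{t\le n}\rho(\varepsilon_t)1\{\rho(\varepsilon_t)>a\}$. Choose first $a$ and then $K$ large. With high probability, the segments that are not good then cover at most $\eta n$ indices and contribute at most $\eta n$ to $\Gamma_n$.

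On a good segment with $s$ predictors, $s/N\le2K/\log N\to0$. Consequently,

$$\log\binom{p+1}s\le s\log\frac{p+1}N+s\log\frac{eN}s\le\chi\Big(\frac{\log(p+1)}{\log N}\Big)\mathrm{pen}(s,N)+o(N).\tag{A.8}$$

As $N\ge\nu_n/K$, the factor in front of $\mathrm{pen}(s,N)$ is at most $\chi(A)+o(1)$, which is below $\gamma\lambda_n$ with high probability. The penalty therefore absorbs the binomial term in (A.4), and

$$\Gamma_n\le\sum_{t\text{ in good segments}}w_\gamma(b_t)+3\eta n.\tag{A.9}$$

The right side is at most $n\Pi(\gamma)+3\eta n$. Letting $\gamma\downarrow\gamma_A$ and $\eta\downarrow0$, and using Lemma 4, proves the limit formula.

For the second assertion, let $n_\delta$ count the indices in good segments for which $(\mu(b_t),r(b_t))$ is farther than $\delta$ from $\mathcal A_{\gamma_A}$. Suppose $\gamma_A>0$. The continuity and divergence established in the proof of Proposition 1 give $c_\delta>0$ such that $w_\gamma\le\Pi(\gamma)-c_\delta$ at all such points, for all $\gamma$ close enough to $\gamma_A$. Lemma 4 and (A.9) then imply

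$$c_\delta n_\delta\le n\{\Pi(\gamma)-\Pi(\gamma_A)\}+3\eta n+o_P(n).$$

Again let $\gamma\downarrow\gamma_A$ and $\eta\downarrow0$. If $\gamma_A=0$, the same argument applies with a fixed $\gamma\in(0,\gamma_c)$. $\square$

*Proof of Theorem 2.* By Definition 1, $A<A^*$ implies $\gamma_A<\gamma_c$, and $A>A^*$ implies $\gamma_A>\gamma_c$. Part (a) and the first assertion of (b) follow from Theorem 1 and Proposition 1(a).

Now let $A>A^*$ and $0<B<A$. Choose $\gamma'\in(\gamma_B,\gamma_A)$, so that $\Pi(\gamma')<\Pi(\gamma_A)$. In the preceding proof, require good segments to satisfy Lemma 2 for both $\gamma$ and $\gamma'$. On good segments longer than $p^{1/B}$, the factor in (A.8) is at most $\chi(B)+o(1)$, so $w_\gamma$ may be replaced by $w_{\gamma'}$ in (A.9). If these segments cover $n'$ indices, then

$$n'\{\Pi(\gamma)-\Pi(\gamma')\}\le n\{\Pi(\gamma)-\Pi(\gamma_A)\}+3\eta n+o_P(n).$$

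Letting $\gamma\downarrow\gamma_A$ and $\eta\downarrow0$ shows that segments longer than $p^{1/B}$ cover $o_P(n)$ indices.

It follows that $\hat m+1\ge(1-o_P(1))np^{-1/B}$. On the other hand, (A.7) and the minimum length give $\hat m+1\le Cn/\nu_n$ with high probability. For finite $A$, let $B\uparrow A$. $\square$

*Proof of Corollary 1.* In case (a), the true segmentation with all predictors has penalty $o_P(n)$. Hence (A.7) and $\Gamma_n\ge-o_P(n)$ hold for the restricted minimizer. The binomial coefficient in (A.4) equals one, so (A.9) holds for every $\gamma>0$. Take $\gamma<\gamma_c$ and conclude as in the proof of Theorem 1.

In case (b), apply Theorem 2(a) to each true segment, with minimum length equal to the length of that segment. The corresponding exponent is $A=0$. $\square$

### A.3 Proofs of Section 4.3

The next bound holds for every design and costs only a constant factor per dimension. This matters because a factor polynomial in the segment length would change the critical exponent.

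*Lemma 5.* Let $\varepsilon$ have a log-concave density, and let $0<\gamma<1/v$. There is $C\ge1$ such that, for every $N$ and every linear subspace $\mathcal V\subset\mathbb R^N$ of dimension $d$,

$$E\exp\Big\{\gamma\max_{u\in\mathcal V}\sum_{t=1}^ND(\varepsilon_t,u_t)\Big\}\le C^d.$$

*Proof.* Assume $d\ge1$, and write $\gamma=\gamma_1(1-\delta)^2$ with $\gamma_1<1/v$ and $\delta\in(0,1)$. Let $g(u)=\sum_tD(\varepsilon_t,u_t)$, and let its maximum $G$ on $\mathcal V$ be attained at $\hat u$. Define

$$\mathcal H(u)=\sum_tH(u_t),\qquad J_0=\int_{\mathcal V}e^{-\mathcal H(u)}du,\qquad J=\int_{\mathcal V}e^{\gamma_1g(u)}du.$$

Let $Q$ be the symmetric probability measure on $\mathcal V$ with density $e^{-\mathcal H}/J_0$.

For $0<c\le1$, convexity gives $\mathcal H(cu)\le c\mathcal H(u)$, so $\int_{\mathcal V}e^{-c\mathcal H}\le c^{-d}J_0$. By Lemma 1, this implies $EJ\le C^dJ_0$. With $c=\frac12$ and Jensen's inequality, it also implies $\int\mathcal H\,dQ\le2d\log2$.

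Substitute $(1-\delta)\hat u+\delta u$ for $u$ in $J$. Concavity of $g$, the bound $\mathcal H\ge0$, and Jensen's inequality give

$$J\ge\delta^de^{\gamma_1(1-\delta)G}\int_{\mathcal V}e^{\gamma_1\delta g(u)}du\ge\delta^dJ_0\,e^{\gamma_1(1-\delta)G-\gamma_1\delta Y},\tag{A.10}$$

where, by (A.1) and the symmetry of $Q$,

$$Y=-\int g\,dQ=\frac12\sum_t\int(|u_t|-|\varepsilon_t|)_+\,dQ\ge0.$$

Split the $t$th integral according to whether $|u_t|>1$. The parts with $|u_t|>1$ sum to at most $C\int\mathcal H\,dQ$. The other parts are independent variables in $[0,1]$, and because the density of $\varepsilon$ is bounded, their means sum to at most $C\int\mathcal H\,dQ$. Hence $Ee^{\gamma_1Y}\le C^d$.

Raising (A.10) to the power $1-\delta$ gives

$$e^{\gamma G}\le\delta^{-d}(J/J_0)^{1-\delta}(e^{\gamma_1Y})^\delta.$$

Hölder's inequality finishes the proof. $\square$

*Proof of Theorem 3.* Since $A<\infty$, the dimension $p$ is bounded by a power of $\log n$. Put $L_n=(p+1)(\log n)^2=n^{o(1)}$.

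Let $G(I,S)$ be the maximum of $g_I(\theta)$ over $\theta$ supported on $S$. Given the design $X$, the vectors $(X_t'(\theta-\theta^0(t)))_{t\in I}$ lie in a subspace of dimension at most $|S|+1$. Lemma 5 thus gives

$$E\big[e^{\gamma G(I,S)}\mid X\big]\le C^{|S|+1},\tag{A.11}$$

uniformly for $\gamma$ in compact subsets of $(0,1/v)$.

*Step 1: Every true break is found.* Apply (A.11) with the full set $S$ and take a union bound over intervals. With high probability,

$$g_I(\theta)\le C(p+\log n)=o(L_n)\quad\text{for all }I\text{ and }\theta.\tag{A.12}$$

Fix $\delta>0$ smaller than every $\frac12\|\theta_j^0-\theta_{j+1}^0\|$ and than the absolute value of every nonzero true coefficient. For $\|b\|=\delta$, the variables $D(\varepsilon_t,X_t'b)$ are uniformly sub-Gaussian. By (A.2), their means are bounded above by a negative constant. Their sum over $I$ therefore exceeds $-2c|I|$ with probability at most $e^{-c'|I|}$, for suitable $c,c'>0$.

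The sphere $\|b\|=\delta$ has a net of mesh $1/n$ with at most $(Cn)^{p+1}$ points, and $\max_t\|X_t\|\le\sqrt n$ with high probability. A union bound, followed by concavity along rays, shows that with high probability

$$g_I(\theta)\le-c|I|\tag{A.13}$$

whenever $I$ lies in the $j$th true segment, $|I|\ge L_n$, and $\|\theta-\theta_j^0\|\ge\delta$.

Suppose a fitted segment shares at least $L_n$ indices with the $j$th true segment, while its parameter is at distance at least $\delta$ from $\theta_j^0$. By (A.12) and (A.13), its gain is at most $-cL_n/2$. Cut it at those true breaks that are at least $h$ away from both of its ends. On each piece, use the true parameter that applies to most of the piece. At most $2h$ observations receive a wrong parameter, so the new gain is at least $-O_P(\sqrt{\log n})$. The penalty increases by $O_P(\log n)$. With high probability this lowers (1), which is a contradiction.

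By the choice of $\delta$, the fitted model therefore has the first two of the following properties with high probability.

(i) It has breaks $\tilde k_j$ with $|\tilde k_j-k_j^0|\le L_n$ for $1\le j\le m^0$. Call $(\tilde k_{j-1},\tilde k_j]$ the $j$th *block*, where $\tilde k_0=0$ and $\tilde k_{m^0+1}=n$.

(ii) Every segment of length at least $3L_n$ in the $j$th block uses all predictors in $S_j^0$.

(iii) Every segment has $|S_\ell|\le|I_\ell|$.

Property (iii) holds because a linearly dependent column could otherwise be dropped. Call a segmentation with its predictor sets *regular* if (i)–(iii) hold.

*Step 2: No larger regular model is chosen.* The hypotheses allow a choice of $\beta\in(0,\min(1,1/\kappa))$ such that

$$A(1-\beta)<1+\beta/2,\qquad\beta(1+s_j^0/2)>1\quad\text{for all }j.\tag{A.14}$$

Take a deterministic sequence $\eta_n\to0$ such that $|\lambda_n-\lambda|\le\eta_n$ with high probability. For a regular model, let $\mathcal P=\sum_\ell\{\log n+\mathrm{pen}(|S_\ell|,|I_\ell|)\}$, and let $\mathcal P^0$ be the corresponding value for the true model. Since $m\ge m^0$, the model can be selected on this event only if

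$$\sum_\ell G(I_\ell,S_\ell)\ge(\lambda-\eta_n)\mathcal P-(\lambda+\eta_n)\mathcal P^0.$$

The summands are independent given $X$. Apply Markov's inequality and (A.11) with $\gamma=\beta/(\lambda-\eta_n)$, whose limit is below $1/v$. The displayed event has probability at most

$$n^{o(1)}\prod_{j=1}^{m^0+1}n^{\beta(1+s_j^0/2)}\ \prod_\ell\Big[Cn^{-\beta}\big\{C(p+1)^{-\beta}|I_\ell|^{-\beta/2}\big\}^{|S_\ell|}\Big].\tag{A.15}$$

It remains to sum this bound over regular models.

Consider a segment of length $N$ in the $j$th block, and let $T=S\setminus S_j^0$. By (iii), $|T|\le N$. With $x_n=\{eC(p+1)^{1-\beta}\}^{1/(1+\beta/2)}$,

$$\sum_T\big\{C(p+1)^{-\beta}N^{-\beta/2}\big\}^{|T|}\le1+\sum_{s\ge1}(x_n/s)^{(1+\beta/2)s}\le e^{(1+\beta/2)x_n}.$$

The first inequality in (A.14) gives $x_n=o(\log n)$, so this sum is $n^{o(1)}$. By (ii), and because $L_n=n^{o(1)}$, the sum over $S$ of the square bracket in (A.15) is at most

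$$n^{-\beta+o(1)}N^{-\beta s_j^0/2},\tag{A.16}$$

uniformly in $N$.

A partition of a given block into $i+1$ segments is determined by the position of a longest segment and the lengths of the other $i$. The longest segment has length at least $cn/(i+1)$. Its factor (A.16), multiplied by $n^{\beta(1+s_j^0/2)}$, is therefore at most $n^{o(1)}(i+1)^C$. For each other segment, summing (A.16) over $N\le n$ gives at most

$$n^{-\beta+(1-\beta s_j^0/2)_++o(1)}\le n^{-c},$$

by the second inequality in (A.14). The blocks can be chosen in at most $(2L_n+1)^{m^0}=n^{o(1)}$ ways. Hence the sum of (A.15) over regular models with $m>m^0$ is at most

$$n^{o(1)}\sum_{(i_1,\dots,i_{m^0+1})\ne0}\ \prod_j(i_j+1)^Cn^{-ci_j}\to0.$$

If $m=m^0$, every segment is a block and has length at least $cn$. The sum over nonempty $T$ is then at most $(1+Cn^{-\beta/2})^{p+1}-1=n^{-\beta/2+o(1)}$. The sum of (A.15) over such models with at least one superfluous predictor therefore also tends to zero. Together with (i) and (ii), this proves the theorem. $\square$
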